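# What Does a Stochastic Preconditioner Cost? The Minimax Complexity of Preconditioned SGD under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of stochastically preconditioned SGD (SPSGD) when the preconditioner is a black box with condition number at most $\kappa$ and the gradient noise has $p$-th moment at most $\sigma^p$, $p\in(1,2]$. For $L$-smooth objectives with initial gap $\Delta$, finding an $\varepsilon$-stationary point takes
$$\Theta_p\!\left(\frac{\kappa\Delta L}{\varepsilon^2}\Big(1+\big(\sigma\sqrt\kappa/\varepsilon\big)^{\frac p{p-1}}\Big)\right)$$
iterations. The lower bound holds for every randomized method that computes its search directions from the stochastic gradients, even if its step sizes are chosen with complete knowledge of the problem. For methods with bounded steps, it holds already for diagonal preconditioners fixed before the current gradient is drawn. With momentum, step normalization and step clipping both attain the bound. Dependence between the preconditioner and the current gradient therefore costs no additional samples. We prove that it costs averaging instead. Without dependence, one gradient per step suffices. With dependence, every method stalls unless it combines about $(\sigma\sqrt\kappa/\varepsilon)^{p/(p-1)}$ gradients.

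## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is nonconvex and $L$-smooth, with initial gap $\Delta$. It is accessed through unbiased gradient estimates $\bar g_k$ whose noise has $p$-th moment at most $\sigma^p$. Write $q=p/(p-1)$. Without preconditioning, reaching $\mathbb E\|\nabla f(x)\|\le\varepsilon$ takes on the order of $\Delta L\varepsilon^{-2}(1+(\sigma/\varepsilon)^q)$ samples (Arjevani et al., 2023; J. Zhang et al., 2020; Liu & Zhou, 2025).

Adam, Shampoo and stochastic quasi-Newton methods place a random positive definite matrix between the search vector $u_k$ and the iterate:
$$x_{k+1}=x_k-D_ku_k.\tag{2}$$
Fang, Demmel and Lavaei (2026) proposed a worst-case theory of (2) that uses only a bound $\kappa$ on the condition number of $D_k$. They proved that normalized momentum loses at most a factor $\sqrt\kappa$ in accuracy. They also found that the usual analysis of clipping breaks down when $D_k$ depends on $\bar g_k$, and argued that momentum cannot repair it.

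Two questions remain. First, a factor $\sqrt\kappa$ in accuracy is a factor $\kappa^{1+q/2}$ in samples. This is $\kappa^2$ under bounded variance, and the exponent diverges as $p\to1$. The lower bounds above contain no $\kappa$, so they leave room for a better gradient estimator or step rule. Second, the breakdown of one analysis does not show what dependence costs the best method.

We answer both questions. Throughout, let
$$\Gamma=\frac{\sigma\sqrt\kappa}{\varepsilon},\qquad T_*=\frac{\kappa\Delta L}{\varepsilon^2}\,(1+\Gamma^q).$$

- *The condition number determines the number of samples.* The minimax complexity is $\Theta_p(T_*)$, with or without dependence.
- *Dependence determines the amount of averaging.* It raises the number of gradients that a step must combine from one to about $\Gamma^q$.

The contributions are the following.

1. We prove an $\Omega_p(T_*)$ lower bound (Theorem 4.4). It allows arbitrary nonlinear and randomized gradient processing, and arbitrary step rules, including exact line search. In particular, the algorithm of Fang et al. is optimal in all parameters for small $\varepsilon$.
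2. We show that step clipping with momentum is also optimal under arbitrary dependence (Theorem 4.5). Hence clipping and normalization have the same worst-case complexity.
3. We prove that a dependent preconditioner can stop every method with a short gradient window from making any progress (Theorem 5.2). The window threshold is sharp up to constants for $p=2$, and up to a power of a logarithm for $p<2$.

The two lower bounds are the main results. The matching upper bounds adapt known arguments.

### 1.1. Related work

**Oracle lower bounds.** Our construction borrows the chain structure of Carmon et al. (2020), the rarely informative oracle of Arjevani et al. (2023), and random embeddings as in Woodworth & Srebro (2017). J. Zhang et al. (2020) and Liu & Zhou (2025) adapted that oracle to heavy tails, and Liang & Luo (2026) consider general randomized algorithms under the same moment condition. In these works the algorithm chooses its query points exactly, so $\kappa$ plays no role.

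**Preconditioners with bounded spectrum.** For $p=2$, Wang et al. (2017) obtain the leading term $\kappa^2\Delta L\sigma^2/\varepsilon^4$ when $D_k$ depends only on earlier samples. Theorem 4.4 shows that this term is optimal. Lower bounds are known for particular algorithms, such as SGD with a fixed preconditioner (Vary et al., 2026) and AdaGrad (Liu, 2026). The closest precursor of our result is deterministic. Knyazev & Lashuk (2007) describe the cone of vectors that a preconditioner can produce, and use it to slow conjugate gradients down to steepest descent on linear systems. We use the same geometry. The new difficulty is to make the geometric slowdown multiply the statistical and nonconvex costs, against randomized methods.

**Dependence and clipping.** Reddi et al. (2018) show that Adam can fail to converge, and Nayak et al. (2026) remove the coupling between $D_k$ and $\bar g_k$ by sample splitting. Theorem 4.5 follows the descent argument of Cutkosky & Mehta (2020) and Fang et al. (2026). B. Zhang et al. (2020) related clipped momentum to normalized momentum in the case $D_k=I$.

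**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $P_V$ is the orthogonal projection onto $V$. For $V\subset V'$, the space $V'\ominus V$ is the orthogonal complement of $V$ in $V'$. Constants in $O_p,\Omega_p,\Theta_p$ depend only on $p$.

## 2. Black-Box Preconditioned Methods

A method starts at $x_1=0$ and has a random seed $\omega$. At iteration $k$ it receives $\bar g_k=g(x_k,\zeta_k)$, where the samples $\zeta_k$ are i.i.d. and independent of $\omega$. Its output is one of its iterates.

**Definition 2.1.** A *method of width $B$* performs two operations at iteration $k$.

1. *Directions.* It computes $B$ vectors by an arbitrary measurable function of $(\omega,\bar g_1,\dots,\bar g_k)$. Let $S_k$ be their span.
2. *Coefficients.* It selects $u_k\in S_k$ and moves by (2). The selection is an arbitrary measurable rule, which may use $f$, the iterates, $D_1,\dots,D_k$, and all randomness drawn so far.

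The method has *window $w$* if its directions depend only on $\omega$, $k$ and the last $w$ gradients. It has *step bound $R$* if $\|x_{k+1}-x_k\|\le R$ for all $k$.

Some restriction on the directions is unavoidable, since a method that multiplies them by $D_k^{-1}$ is no longer preconditioned. The class contains the following methods.

**Normalization and clipping.** Normalized momentum, clipping before preconditioning, and clipping after preconditioning all have width one. These are the methods analyzed by Fang et al.

**Nonlinear gradient estimators.** The direction may be a median of means, a sign vector or an orthogonalized momentum. Mini-batching corresponds to taking $u_k=0$ between updates.

**Line searches.** Exact line search and Polyak steps are coefficient rules. With $B=T$, so is exact minimization of $f(x_k-D_ku)$ over the span of all past gradients.

**Layer-wise scaling.** For diagonal $D_k$, rescaling each layer of the step separately, as LAMB does, gives a method whose width is the number of layers.

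## 3. Takeaway: A Hidden Shear

We first describe the mechanism informally, in units where $L$ and $\varepsilon$ are of order one.

**Progress is limited by a hidden direction.** Let $f(x)=\|x\|^2/2$, and let the iterate be a unit vector $b$. Take
$$D=I+(b+\lambda e)(b+\lambda e)^\top,$$
where $\lambda\approx\sqrt\kappa$ and $e\perp b$ is a unit vector unknown to the method. Choosing $u=tb$ leads to the point $(1-2t)b-\lambda te$, whose squared norm is at least $1-4/\lambda^2$. Since $D$ is linear, many steps achieve no more than one. The method must discover $e$ to go further, and then the preconditioner replaces $e$.

**Discovery is slow.** A large displacement along $e$ is easy to detect, but it cancels the progress. A useful displacement changes the gradient by only $O(\kappa^{-1/2})$, and heavy-tailed noise can conceal such a change for about $\Gamma^q$ iterations.

Halving the radius thus takes about $\kappa\Gamma^q$ iterations. We build an objective on which about $\Delta L/\varepsilon^2$ radii must be halved, one after another.

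## 4. No Step Rule Removes the Condition Number

An *instance* consists of an objective, an oracle and a rule generating the $D_k$, subject to three assumptions.

**Assumption 4.1.** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

**Assumption 4.2** ($p$-BCM). For all $x$, we have $\mathbb E\,g(x,\zeta)=\nabla f(x)$ and $\mathbb E\|g(x,\zeta)-\nabla f(x)\|^p\le\sigma^p$, where $p\in(1,2]$ and $\sigma>0$.

**Assumption 4.3.** Each $D_k$ is symmetric and $I\preceq D_k\preceq\kappa I$.

Up to scaling, Assumption 4.3 is the stronger of the two spectral assumptions of Fang et al., so our lower bounds hold under both. Let $\mathcal F_k$ be generated by $\omega,\zeta_1,\dots,\zeta_k$. A *dependent* preconditioner may be any $\mathcal F_k$-measurable $D_k$. A *predictable* one is $\mathcal F_{k-1}$-measurable. The proofs for this section are in Appendix A.

### 4.1. The lower bound

**Theorem 4.4.** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge128$, $0<\varepsilon\le\sqrt{\Delta L}/160$, $B\ge1$, $R>0$ and $1\le T\le c^qT_*$. In each case below there is a dimension $d$ such that every method of width $B$ on $\mathbb R^d$ has an instance on which
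$$\mathbb P\Big(\min_{k\le T}\|\nabla f(x_k)\|\ge2\varepsilon\Big)\ge\frac34 .$$

- **(a)** The method has step bound $R$, and $D_k$ is predictable and diagonal.
- **(b)** The method has step bound $R$, and $D_k$ is predictable with $D_k-I$ of rank at most two.
- **(c)** The steps are unrestricted, and $D_k$ is dependent.

In (b) and (c), $d$ is polynomial in $T_*$, $B$, $\varepsilon/\sigma$ and, for (b), $LR/\varepsilon$. In (a) it has an additional factor $\kappa^{O(T)}$.

The output therefore has expected gradient norm at least $3\varepsilon/2$. The parameters $B$ and $R$ affect only the dimension.

### 4.2. Normalization and clipping both attain it

Fix a window $w$ and take no step for $k<w$. For $k\ge w$, set
$$m_k=\frac1w\sum_{t=k-w+1}^k\bar g_t,\qquad x_{k+1}=x_k-\eta\,\frac{D_km_k}{\max\{\|D_km_k\|,\tau\}},\tag{3}$$
with $0/0=0$. For $\tau=0$ this is step normalization. For $\tau>0$ it is step clipping with threshold $\tau$ and learning rate $\eta/\tau$.

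**Theorem 4.5.** Let $0\le\tau\le\varepsilon/4$, and choose
$$w=\lceil(16\Gamma)^q\rceil,\qquad \eta=\frac{\varepsilon}{4\sqrt\kappa Lw},\qquad n=\Big\lceil\frac{16\kappa\Delta Lw}{\varepsilon^2}\Big\rceil.$$
On every instance, with any dependent preconditioner, (3) satisfies
$$\frac1n\sum_{k=w}^{w+n-1}\mathbb E\|\nabla f(x_k)\|\le\varepsilon .$$

Returning a uniformly random one of these iterates gives the following.

**Corollary 4.6.** Let $\kappa,\varepsilon,B$ be as in Theorem 4.4. Over all dimensions, the minimax number of iterations needed by methods of width $B$ to reach expected gradient norm $\varepsilon$ is $\Theta_p(T_*)$. Among methods with step bound $R\ge\varepsilon/L$, it remains $\Theta_p(T_*)$ when the preconditioner is required to be predictable and diagonal.

**Remark 4.7.** Restoring the factor $\sqrt\kappa$ from Lemma 4.9 of Fang et al. in their Theorem 4.5 gives $O_p(T_*+\Gamma^{q+1})$ iterations. Their algorithm is therefore minimax optimal whenever, in addition, $\sigma\varepsilon\le\sqrt\kappa\,\Delta L$. Theorem 4.5 shows that momentum does repair clipping, contrary to the suggestion in their Remark 5.6. The threshold should be small, so that clipping is active whenever $\|m_k\|>\varepsilon/4$.

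### 4.3. The shear lemma

Put
$$\tilde\kappa=\lfloor\kappa/2\rfloor\ge64,\qquad \pi=1/\tilde\kappa,\qquad \gamma=4/\sqrt{\tilde\kappa}\le1/2.$$
We use a Euclidean space with an orthogonal decomposition $G=G_0\oplus\dots\oplus G_{2T}$, where $G_0$ is spanned by a unit vector $o$. We write $G_{<m}$, $G_{\le m}$ and $G_{\ge m}$ for the corresponding partial sums. There are two models.

- *Low-rank model.* $G=\mathbb R^{2T+1}$, $G_m=\operatorname{span}(e_m)$ and $o=e_0$.
- *Diagonal model.* $G$ is the $L^2$ space of functions of independent Bernoulli$(\pi)$ variables $X_1,\dots,X_{2T}$. The subspace $G_{\le m}$ consists of the functions of $X_1,\dots,X_m$, and $o=1$.

**Lemma 4.8** (Shear lemma). Let $1\le\alpha<\beta\le2T$, and let $b\in G_{<\alpha}$ be a unit vector. There is a symmetric operator $K=K(b,\alpha,\beta)$ with $I\preceq K\preceq\tilde\kappa I$ and $KG_{\le\beta}\subset G_{\le\beta}$. There are also vectors $h,h'\in G_{\ge\alpha}$ of norm at most $\gamma$, with $h$ independent of $\beta$, such that
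$$\langle b+h,Kv\rangle=0\quad\text{for all }v\in G_{<\alpha},\tag{4}$$
$$\langle b+h',Kv\rangle=0\quad\text{for all }v\in G_{<\beta}.\tag{5}$$
In the low-rank model, $K-I$ has rank two. In the diagonal model, $K$ is a multiplication operator.

Identity (4) gives a quantity that is conserved while level $\alpha$ is hidden. A predictable preconditioner reacts one iteration late when that level is exposed. Identity (5) uses the second level $\beta$ to cover that iteration.

## 5. What Does Dependence Cost?

By Corollary 4.6, dependence does not change the sample complexity. We now show that it changes which methods converge. The proofs are in Appendix B.

### 5.1. Predictable preconditioners need no averaging

Let $\operatorname{clip}_\tau(v)=\tau v/\max\{\tau,\|v\|\}$.

**Proposition 5.1.** Suppose that $D_k$ is predictable and $\varepsilon\le\sigma$. Choose
$$\tau=2\sigma(4\Gamma)^{1/(p-1)},\qquad \eta=\frac1{8L\kappa(4\Gamma)^q},\qquad T\ge\frac{64\kappa\Delta L(4\Gamma)^q}{\varepsilon^2}.$$
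Then $x_{k+1}=x_k-\eta D_k\operatorname{clip}_\tau(\bar g_k)$ satisfies $\frac1T\sum_{k\le T}\mathbb E\|\nabla f(x_k)\|\le\varepsilon$.

A method with window one is thus minimax optimal in this setting.

### 5.2. Dependent preconditioners force averaging

**Theorem 5.2.** Let $\kappa\ge48^2$, $\varepsilon\le\sqrt{\Delta L}/4$ and $T,w,B\ge1$. Put $n=\min\{w,\lceil\log_2(16T)\rceil\}$, and suppose that
$$w\,n^{q/2-1}\le(\Gamma/300)^q.\tag{6}$$
Let $d\ge C(B+\log(2T))$, where $C$ is an absolute constant. Every method of width $B$ and window $w$ on $\mathbb R^d$ has an instance, with additive i.i.d. noise and a dependent preconditioner, on which with probability at least $3/4$,
$$f(x_k)=f(x_1)\quad\text{and}\quad\|\nabla f(x_k)\|\ge2\varepsilon\qquad\text{for all }k\le T.$$

**Remark 5.3.** For $w=1$, condition (6) reads $\varepsilon\le\sigma\sqrt\kappa/300$, whatever the horizon. This proves that both momentum-free clipping schemes of Fang et al. fail, for all thresholds and learning rates. Normalization without momentum fails in the same way.

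**Remark 5.4.** Theorem 4.5 succeeds with window $O_p(1+\Gamma^q)$. The two results match up to constants when $p=2$, and up to a factor $\log^{q/2-1}(2T)$ otherwise.

## 6. Discussion

### 6.1. Consequences for optimizer design

An analysis of a method in Definition 2.1 that uses only eigenvalue bounds on $D_k$ must lose $\kappa^{1+q/2}$ in the stochastic term. Making $D_k$ independent of the current gradient removes the need for momentum, but it does not remove this loss. A better guarantee must use how $D_k$ relates to the objective or the noise, or must leave the class.

### 6.2. Normalization is still convenient

Normalization is unchanged when $D_k$ is rescaled. Clipping in Theorem 4.5 needs a threshold, whose choice uses a lower bound on the spectrum of $D_k$. In this model, the advantage of normalization lies in tuning.

### 6.3. Limitations and future work

The bounds are worst-case over preconditioners, and they do not say that the matrices built by Adam or Shampoo are this harmful. They also exclude methods that compute directions from the iterates or from earlier preconditioned steps, such as weight decay and error feedback. We leave open the complexity for diagonal preconditioners in polynomial dimension, the complexity for a single fixed unknown preconditioner, and the logarithmic gap in Remark 5.4.

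## 7. Conclusion

With a black-box preconditioner of condition number $\kappa$, reaching accuracy $\varepsilon$ is as hard, up to constants, as reaching accuracy $\varepsilon/\sqrt\kappa$ without one. Normalization and clipping both attain this limit. Dependence on the current gradient leaves the limit unchanged and makes averaging necessary.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 4.8

**Low-rank model.** Let $\lambda=\sqrt{\tilde\kappa-3}$ and
$$K=I+(b+\lambda e_\alpha)(b+\lambda e_\alpha)^\top+(b+\lambda e_\beta)(b+\lambda e_\beta)^\top .$$
Its eigenvalues are $1$, $1+\lambda^2$ and $3+\lambda^2=\tilde\kappa$, and it preserves $G_{\le\beta}$. For $v\in G_{<\alpha}$,
$$Kv=v+\langle b,v\rangle(2b+\lambda e_\alpha+\lambda e_\beta).$$
Hence (4) holds with $h=-(3/\lambda)e_\alpha$.

Let $h'=-c_1e_\alpha-c_2e_\beta$, where $c_1=\lambda/(1+\lambda^2)$ and $c_2=3/\lambda-c_1\ge0$. In $K(b+h')$, the coefficient of $b$ is $3-\lambda(c_1+c_2)=0$, and that of $e_\alpha$ is $\lambda-(1+\lambda^2)c_1=0$. Thus $K(b+h')$ is a multiple of $e_\beta$, which gives (5). Both $h$ and $h'$ have norm at most $3/\lambda\le\gamma$.

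**Diagonal model.** Let $K$ be multiplication by $1+(\tilde\kappa-1)\max\{X_\alpha,X_\beta\}$, and denote this function by $K$ as well. The spectral bounds and the invariance of $G_{\le\beta}$ are immediate. Define
$$\nu=(1-X_\alpha)-(1-\pi)(2-\pi)X_\alpha,\qquad \nu'=(1-X_\alpha)\big(1-X_\beta-(1-\pi)X_\beta\big).$$
Since $\pi\tilde\kappa=1$ and $\mathbb E[K\mid X_\alpha=0]=2-\pi$, we have
$$\mathbb E[\nu K]=0,\qquad \mathbb E[\nu'K\mid X_1,\dots,X_{\beta-1}]=0.$$
So (4) and (5) hold with $h=b\,(\nu/\mathbb E\nu-1)$ and $h'=b\,(\nu'/\mathbb E\nu'-1)$.

The factors in parentheses are centered and independent of $X_1,\dots,X_{\alpha-1}$, so $h,h'\in G_{\ge\alpha}$. Both $\mathbb E\nu$ and $\mathbb E\nu'$ are at least $1-3\pi$. Also $\mathbb E(\nu-1)^2\le9\pi$ and $\mathbb E(\nu'-1)^2\le5\pi$. By independence, both norms are at most $3\sqrt\pi/(1-3\pi)\le\gamma$. ∎

### A.2. The objective

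Set $\ell=128$ and $N=\lfloor\Delta L/(200\ell\varepsilon^2)\rfloor\ge1$. Let $H=G^N$ and $M=\dim H$. We write $z=(z^1,\dots,z^N)$ for points of $H$, and $\mathbf o=(o,\dots,o)$. For $a\in G$, let
$$\phi(a)=\sqrt{1+\|a\|^2},\qquad \chi(a)=\tfrac1{\sqrt2}\,e^{(1-\|a\|^2)/2},\qquad \psi(a)=3t^2-2t^3,$$
where $t$ is $4\|a\|-1$ truncated to $[0,1]$. Thus $\psi=0$ for $\|a\|\le1/4$, and $\psi=1$ for $\|a\|\ge1/2$. Define
$$F(z)=\sum_{j=1}^N\phi(z^j)+\sum_{j=2}^N\psi(z^{j-1})\chi(z^j).$$

**Lemma A.1.**

1. $\nabla F$ is $\ell$-Lipschitz, $\|\nabla F\|\le9\sqrt N$, and $F(\mathbf o)-\inf F\le2N$.
2. The $j$-th block of $\nabla F(z)$ equals $c_j(z)z^j$ for a scalar with $|c_j(z)|\le\ell$.
3. If $\|z^J\|\ge1/2$ and $z^j=o$ for all $j>J$, then $\nabla F(z)$ vanishes in all blocks $j>J$.
4. If some block has $\|z^j\|>1/4$, then $\|\nabla F(z)\|\ge1/5$.

*Proof.* With terms outside the index range omitted,
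$$\nabla_jF(z)=\nabla\phi(z^j)+\psi(z^{j-1})\nabla\chi(z^j)+\chi(z^{j+1})\nabla\psi(z^j).$$

(1) We have $0<\chi\le1.2$ and $0\le\psi\le1$. The gradients of $\phi,\chi,\psi$ are bounded by $1$, $0.71$ and $6$, and are Lipschitz with constants $1$, $1.2$ and $96$. Hence $\|\nabla_jF\|\le9$. The Hessian exists almost everywhere and is block tridiagonal. Its diagonal blocks have norm at most $117.4$, and its off-diagonal blocks at most $4.3$. Its norm is therefore at most $126$. Finally, $F\ge N$ and $F(\mathbf o)\le3N$.

(2) $F$ is radial in each block. So $\nabla_jF$ is parallel to $z^j$ and vanishes at $z^j=0$. Part (1) bounds the scalar.

(3) For $j>J$ we have $\psi(z^{j-1})=1$, $\nabla\psi(o)=0$ and $\nabla\phi(o)+\nabla\chi(o)=0$.

(4) Take the first such $j$. The middle term of $\nabla_jF$ vanishes, and the other two are nonnegative multiples of $z^j$. Hence $\|\nabla_jF\|\ge\|\nabla\phi(z^j)\|\ge1/\sqrt{17}$. ∎

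For a linear isometry $U:H\to\mathbb R^d$, the objective is
$$f(x)=\frac{100\ell\varepsilon^2}{L}\,F\Big(\mathbf o+\frac{L}{10\ell\varepsilon}U^\top x\Big).$$
It satisfies Assumption 4.1. Until the end of Section A.6, we measure lengths in units of $10\ell\varepsilon/L$ and gradients in units of $10\varepsilon$. The objective becomes $F(\mathbf o+U^\top x)$, the noise level becomes $\tilde\sigma=\sigma/(10\varepsilon)$, and the step bound becomes $\tilde R=LR/(10\ell\varepsilon)$. With $z_k=\mathbf o+U^\top x_k$, the goal is to show $\|\nabla F(z_k)\|\ge1/5$ for all $k\le T$.

### A.3. The oracle

*Level* $(j,m)$ is the copy of $G_m$ in block $j$. Order the levels lexicographically. A *prefix* is the sum of an initial segment of levels, and $H_{<(j,m)}$ is the prefix consisting of the levels before $(j,m)$.

Fix an orthonormal basis of each level. In the diagonal model, for $m\ge1$, use the functions
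$$\frac{\mathbf 1_A\,(X_m-\pi)}{\sqrt{\mathbb P(A)\,\pi(1-\pi)}},\tag{7}$$
where $A$ ranges over the atoms generated by $X_1,\dots,X_{m-1}$. Coordinates in $H$ refer to this basis. Set
$$\rho=\min\{1,(12\ell\gamma/\tilde\sigma)^q\},\qquad \mu=\tilde\sigma/(2\sqrt M).$$

A sample is a pair $\zeta=(\xi,\vartheta)$ of independent variables, with $\xi\sim\mathrm{Bernoulli}(\rho)$ and $\vartheta$ uniform on $[0,1)$. Given $z=\mathbf o+U^\top x$, let $V(z)$ be the smallest prefix such that $\|(I-P_{V(z)})\nabla F(z)\|\le3\ell\gamma$. Put
$$Y=P_{V(z)}\nabla F(z)+\frac\xi\rho\,(I-P_{V(z)})\nabla F(z).$$
Obtain $\hat Y$ by replacing each coordinate $t$ of $Y$ with $\operatorname{sign}(t)\,\mu\lfloor|t|/\mu+\vartheta\rfloor$. This is unbiased rounding, as in Alistarh et al. (2017). The oracle returns $g(x,\zeta)=U\hat Y$.

**Lemma A.2.** The oracle is unbiased, and its noise has $L^p$ norm at most $\tilde\sigma$. Moreover, $\hat Y$ lies in a fixed finite set $\mathcal Q\subset H$ with $|\mathcal Q|\le(3+18\sqrt N/(\rho\mu))^M$.

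*Proof.* Both operations are unbiased. If $\rho=1$, then $Y=\nabla F(z)$. Otherwise $\mathbb E|\xi/\rho-1|^p\le2\rho^{1-p}$, so $Y-\nabla F(z)$ has $L^p$ norm at most $6\ell\gamma\rho^{-1/q}=\tilde\sigma/2$. Rounding adds at most $\mu\sqrt M=\tilde\sigma/2$. Each coordinate of $\hat Y$ is a multiple of $\mu$ of size at most $9\sqrt N/\rho+\mu$. ∎

Finiteness of $\mathcal Q$ is what allows arbitrary coefficient rules. It limits the information that a step size can pass to later directions through the gradients.

### A.4. The embedding

We draw $U$ at random, independently of $\omega$ and the samples.

In the low-rank model, $U$ is a uniformly random isometry. The *lift* of a symmetric operator $K$ on $H$ is $D=I+U(K-I)U^\top$.

In the diagonal model, let $n$ be a multiple of $\tilde\kappa^{2T}$ and let $d=Nn$. Each block is embedded independently in its own $n$ coordinates, as follows. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_n$. Independently, assign a word $X(i)\in\{0,1\}^{2T}$ to each coordinate, uniformly among the assignments whose empirical distribution is exactly $\mathrm{Bernoulli}(\pi)^{\otimes2T}$. Map $a\in G$ to the vector with entries $\varsigma_i\,a(X(i))/\sqrt n$. This is an isometry. The *lift* of a blockwise multiplication operator $K$ is the diagonal matrix with entries $K(X(i))$.

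In both models, the lift of an operator with $I\preceq K\preceq\tilde\kappa I$ satisfies
$$I\preceq D\preceq\tilde\kappa I,\qquad U^\top D=KU^\top.\tag{8}$$

**Lemma A.3.** Fix a method of width $B$ and a number $\delta>0$. For a sufficiently large $d$, not depending on the method, the following event $\mathcal E_1$ has probability at least $15/16$.

For every $k\le T$, every nonzero prefix $V$ and all $y_1,\dots,y_k\in\mathcal Q\cap V$, the span $S$ of the directions computed from $(\omega,Uy_1,\dots,Uy_k)$ satisfies
$$\|U^\top v\|\le\delta\|v\|\qquad\text{for all }v\in W:=(S+UV)\ominus UV.\tag{9}$$
In particular, $\|(I-P_V)U^\top u\|\le\delta\|u\|$ for all $u\in S$.

*Proof.* Condition on $\omega$. Let $v$ be a unit vector determined by the restriction $U|_V$, and let $e$ be a basis vector outside $V$. We claim that
$$\mathbb P(|\langle v,Ue\rangle|>t)\le4e^{-\Lambda t^2},\tag{10}$$
where $\Lambda=(d-M)/2$ in the low-rank model and $\Lambda=n\pi^{2T}/4$ in the diagonal model.

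In the low-rank model, given $U|_V$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So (10) is the usual spherical cap bound.

In the diagonal model, let $e$ lie in level $(j,m)$. If $m=0$, then $v$ is independent of the signs in block $j$, and Hoeffding's inequality gives (10).

If $m\ge1$, condition on the other blocks, and on the signs and the first $m-1$ letters of every word in block $j$. This determines $v$. Let $A$ be the atom of $e$ in (7). It is carried by $n_A=n\mathbb P(A)\ge n\pi^{2T-1}$ coordinates. Summing over these coordinates,
$$\langle v,Ue\rangle=\sum_ic_i\,(X_m(i)-\pi),\qquad \sum_ic_i^2\le\frac1{n_A\pi(1-\pi)},$$
with fixed coefficients $c_i$. The $X_m(i)$ form a uniformly random arrangement with exactly $\pi n_A$ ones. Such variables are negatively associated (Joag-Dev & Proschan, 1983). Hence Hoeffding's inequality holds for their combinations with coefficients of one sign (Dubhashi & Ranjan, 1998). Treating positive and negative coefficients separately, each at deviation $t/2$, gives the bound $4\exp(-t^2n_A\pi(1-\pi)/2)$. This proves (10).

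Now fix $k,V,y_1,\dots,y_k$. Gram–Schmidt gives an orthonormal basis of $W$ that has at most $B$ elements and is determined by $U|_V$. Suppose that all its inner products with the vectors $Ue$, for $e$ outside $V$, are at most $\delta/\sqrt{BM}$ in absolute value. Then $U^\top|_W$ has Frobenius norm at most $\delta$, which gives (9). By a union bound,
$$\mathbb P(\mathcal E_1^c)\le4TBM^2|\mathcal Q|^T\exp\big(-\Lambda\delta^2/(BM)\big).$$
This is at most $1/16$ once
$$\Lambda\ge BM\delta^{-2}\log\big(64TBM^2|\mathcal Q|^T\big).\tag{11}$$
The final assertion follows by splitting $u$ into its components in $UV$ and $W$. ∎

### A.5. The preconditioner

The preconditioner maintains a *shadow point* $a_k\in H$, an active block $J$, the start time $s$ of the current *epoch*, and a unit vector $b\in G$. Initially $a_1=\mathbf o$, $J=s=1$ and $b=o$.

At iteration $k$, let $K_k$ act as $K(b,2s-1,2k)$ on block $J$ and as the identity on the other blocks. In cases (a) and (b), $D_k$ is the lift of $K_k$, and it is predictable. Once the sample has been drawn and the method has moved, define
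$$V_k=\begin{cases}H_{<(J,\,2s-1)},&\xi_k=0,\\ H_{<(J,\,2k)},&\xi_k=1,\end{cases}\qquad\quad a_{k+1}=a_k-K_kP_{V_k}U^\top u_k.\tag{12}$$
Then update the state as follows.

- If $\|a_{k+1}^J\|<1/2$, declare block $J$ *finished*, increase $J$ by one and restart.
- Otherwise, restart if $\xi_k=1$ or $\|P_{G_{\ge2s-1}}a_{k+1}^J\|>2\gamma$.

A restart begins a new epoch, with $s=k+1$ and $b=a_{k+1}^J/\|a_{k+1}^J\|$. If all $N$ blocks are finished, all later preconditioners equal $I$.

While $J\le N$, the following hold at the start of iteration $k$:
$$a_k^j=o\ \ (j>J),\qquad a_k^J\in G_{\le2k-2},\qquad \|a_k^J\|\ge\tfrac12,\qquad \|P_{G_{\ge2s-1}}a_k^J\|\le2\gamma.\tag{13}$$
The first two follow by induction from (12) and the invariance of $G_{\le2k}$. The last two are enforced by the restart rule. In particular $b\in G_{<2s-1}$, so $K_k$ is well defined. Since $\xi_k=1$ forces a restart, we also have $V_1\subset V_2\subset\cdots$.

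**Lemma A.4.** For any vectors $u_k$, finishing a block requires more than $\tilde\kappa/288$ iterations with $\xi_k=1$ while that block is active.

*Proof.* We drop the superscript $J$ and track the potential $\Phi(a)=\min\{1,\|a\|^2\}$. Consider an epoch consisting of iterations $s,\dots,k$. Put $\alpha=2s-1$ and $r=\min\{1,\|a_s\|\}$, so that $\Phi(a_s)=r^2$.

We have $\xi_s=\dots=\xi_{k-1}=0$. Identity (4) applies to each of these iterations with the same $h$. Since $h\perp a_s$,
$$\langle b+h,a_k\rangle=\langle b+h,a_s\rangle=\|a_s\|\ge r.\tag{14}$$

*Case $\xi_k=0$.* Then (14) also holds with $a_{k+1}$ in place of $a_k$. Let $t=\|P_{G_{\ge\alpha}}a_{k+1}\|$. We obtain $\langle b,a_{k+1}\rangle\ge r-\gamma t$, and hence
$$\|a_{k+1}\|^2\ge(r-\gamma t)_+^2+t^2\ge r^2+t(t-2\gamma).$$
If $t>2\gamma$, the potential has not decreased over the epoch. If $t\le2\gamma$, it has decreased by at most $\gamma^2$. The latter case ends the epoch only when the block is finished, so it occurs at most once per block.

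*Case $\xi_k=1$.* Apply (5) with $\beta=2k$, and then (13) and (14):
$$\langle b+h',a_{k+1}\rangle=\langle b+h,a_k\rangle+\langle h'-h,a_k\rangle\ge r-4\gamma^2.$$
Since $\|b+h'\|^2\le1+\gamma^2$,
$$\|a_{k+1}\|^2\ge\frac{(r-4\gamma^2)_+^2}{1+\gamma^2}\ge r^2-9\gamma^2.$$

The potential of a finished block has fallen from $1$ to below $1/4$. If the second case occurred $m$ times, then $9\gamma^2m+\gamma^2>3/4$. As $\gamma^2\le1/4$, this gives $m>1/(18\gamma^2)=\tilde\kappa/288$. ∎

### A.6. Proof of Theorem 4.4

We have $N\ge\Delta L/(400\ell\varepsilon^2)$, $\tilde\kappa\ge\kappa/3$ and
$$\frac1\rho=\max\Big\{1,\Big(\frac{\sigma\sqrt{\tilde\kappa}}{480\,\ell\varepsilon}\Big)^q\Big\}.$$
For a small absolute constant $c$, the assumption $T\le c^qT_*$ therefore implies $\rho T\le N\tilde\kappa/2304$. Define
$$\mathcal E_2=\Big\{\vartheta_k<1-\tfrac1{16T}\text{ for all }k\le T\Big\},\qquad \mathcal E_3=\Big\{\sum_{k\le T}\xi_k\le N\tilde\kappa/288\Big\}.$$
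A union bound gives $\mathbb P(\mathcal E_2^c)\le1/16$, and Markov's inequality gives $\mathbb P(\mathcal E_3^c)\le1/8$. So $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $3/4$. On $\mathcal E_3$, Lemma A.4 shows that $J\le N$ throughout.

**Cases (a) and (b).** Use the diagonal model for (a) and the low-rank model for (b). Set
$$\bar e=\min\Big\{\gamma,\ \frac18,\ \frac{\rho\mu}{16T\ell}\Big\},\qquad \delta=\frac{\bar e}{T\kappa\tilde R}.$$
We show by induction that, on $\mathcal E$, for all $k\le T$,
$$\|z_k-a_k\|\le(k-1)\bar e/T\qquad\text{and}\qquad \bar g_k\in U(\mathcal Q\cap V_k).\tag{15}$$
The first statement holds for $k=1$. Assume it at iteration $k$, and assume the second at all earlier iterations.

Suppose that $\xi_k=0$. Lemma A.1 and (13) give
$$\|(I-P_{V_k})\nabla F(z_k)\|\le2\ell\gamma+\ell\bar e\le3\ell\gamma.$$
Thus $V(z_k)\subset V_k$ and $Y\in V_k$. Rounding preserves zero coordinates, so $\hat Y\in V_k$.

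Suppose that $\xi_k=1$. Lemma A.1 and (13) give $\nabla F(a_k)\in V_k$. Every coordinate of $Y$ outside $V_k$ therefore has size at most $\ell\bar e/\rho\le\mu/(16T)$. On $\mathcal E_2$ it is rounded to zero. This proves the second statement at iteration $k$.

Since the prefixes $V_t$ increase, all of $\bar g_1,\dots,\bar g_k$ lie in $U(\mathcal Q\cap V_k)$. So $\mathcal E_1$ applies to $S_k$ and $V_k$. Moreover, $\|u_k\|\le\|D_ku_k\|\le\tilde R$. By (8) and (12),
$$\|(z_{k+1}-a_{k+1})-(z_k-a_k)\|=\|K_k(I-P_{V_k})U^\top u_k\|\le\kappa\delta\tilde R=\bar e/T.$$
This completes the induction.

By (13) and (15), the active block satisfies $\|z_k^J\|\ge3/8$ for every $k\le T$. Lemma A.1(4) gives $\|\nabla F(z_k)\|\ge1/5$, as required.

**Case (c).** Use the low-rank model with $\delta=1/16$. Let $D_k^0$ be the lift of $K_k$, and let $W_k=(S_k+UV_k)\ominus UV_k$. If (9) fails for $W_k$, put $D_k=D_k^0$.

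Otherwise, $I-UU^\top$ is injective on $W_k$. Define a linear map $E$ by
$$E(I-UU^\top)v=UU^\top v\qquad(v\in W_k),$$
and let $E$ vanish on the orthogonal complement of $(I-UU^\top)W_k$. Then $EU=0$ and $\|E\|\le\delta/(1-\delta)=1/15$. The matrix $A=I-E$ satisfies $AU=U$, and $U^\top Av=0$ for $v\in W_k$. Hence $U^\top Au=P_{V_k}U^\top u$ for every $u\in S_k$. Put
$$D_k=(15/14)^2A^\top D_k^0A .$$
This matrix is $\mathcal F_k$-measurable, and $I\preceq D_k\preceq(16/14)^2\tilde\kappa I\preceq\kappa I$. For $u\in S_k$, (8) gives
$$U^\top D_ku=(15/14)^2K_kP_{V_k}U^\top u .$$
Run (12) with $(15/14)^2u_k$ in place of $u_k$. This affects neither (13) nor Lemma A.4. On $\mathcal E$, the induction above now gives $z_k=a_k$ exactly, without any bound on the steps. The same conclusion follows.

**Fixing the instance.** In all three cases $\mathbb P(\mathcal E)\ge3/4$, so $\mathbb P(\mathcal E\mid U)\ge3/4$ for some fixed $U$. The dimension bounds follow from (11) and Lemma A.2, with $M=N(2T+1)$ in the low-rank model and $M=N4^T$ in the diagonal model. ∎

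**Remark A.5.** The proof uses the step bound only on the instances constructed above. Their oracle outputs are bounded independently of $R$ and $d$. So (a) and (b) also cover methods such as plain SPSGD, whose steps are bounded whenever the observed gradients are.

The proof also covers mini-batches with $D_k$ fixed before the whole batch, where $T$ counts samples. Let $\xi_k$ in (12) and in the restart rule be the maximum of the Bernoulli variables in the batch. The two cases in the proof of (15) place every answer of the batch in $U(\mathcal Q\cap V_k)$. The rest of the argument is unchanged.

### A.7. Proof of Theorem 4.5

Let $e_k=m_k-\nabla f(x_k)$, and let $s_k\le\eta$ be the length of step $k$. Assumption 4.3 gives $\|D_km\|^2\le\kappa\langle m,D_km\rangle$ and $\langle m,D_km\rangle\ge\|m\|^2$. Hence $\langle m,D_km\rangle\ge\|m\|\|D_km\|/\sqrt\kappa$. By smoothness,
$$f(x_{k+1})\le f(x_k)-s_k\|m_k\|/\sqrt\kappa+\eta\|e_k\|+L\eta^2/2 .$$
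If $\|m_k\|>\tau$, then $s_k=\eta$. So in all cases
$$s_k\|m_k\|\ge\eta(\|m_k\|-\tau)\ge\eta(\|\nabla f(x_k)\|-\|e_k\|-\tau).$$
It follows that
$$\|\nabla f(x_k)\|\le\tau+\sqrt\kappa\Big[\frac{f(x_k)-f(x_{k+1})}\eta+2\|e_k\|+\frac{L\eta}2\Big].$$

Martingale differences $Z_t$ in $\mathbb R^d$ satisfy $\mathbb E\|\sum_tZ_t\|^p\le2^{2-p}\sum_t\mathbb E\|Z_t\|^p$ (Fang et al., 2026, Lemma 4.10). Together with $\|x_k-x_t\|\le(k-t)\eta$, this gives
$$\mathbb E\|e_k\|\le L\eta(w-1)/2+2\sigma w^{-1/q}.$$
Averaging over $k=w,\dots,w+n-1$ bounds the mean gradient norm by
$$\tau+\frac{\sqrt\kappa\,\Delta}{\eta n}+\sqrt\kappa L\eta w+4\sqrt\kappa\,\sigma w^{-1/q}.$$
Each of the four terms is at most $\varepsilon/4$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 5.1

We use the usual bias and variance decomposition for clipping (J. Zhang et al., 2020), keeping track of $\kappa$. Let $\mathbb E_k$ denote expectation given $\mathcal F_{k-1}$. Write
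$$v=\nabla f(x_k),\qquad c=\frac{\tau}{\max\{\tau,\|v\|\}},\qquad \hat g=\operatorname{clip}_\tau(\bar g_k),\qquad \beta=\mathbb E_k\hat g-cv.$$
Clipping is a projection onto a ball, so $\|\hat g-cv\|\le\min\{\|\bar g_k-v\|,2\tau\}$. Therefore
$$\mathbb E_k\|\hat g-cv\|^2\le(2\tau)^{2-p}\sigma^p\le(4\Gamma)^q\varepsilon^2/(4\kappa).$$

Since $D_k$ is predictable, smoothness gives
$$\mathbb E_kf(x_{k+1})\le f(x_k)-\eta\langle v,D_k(cv+\beta)\rangle+L\eta^2\big(c^2\|D_kv\|^2+\kappa^2\,\mathbb E_k\|\hat g-cv\|^2\big).$$
Young's inequality gives $|\langle v,D_k\beta\rangle|\le\frac c2\langle v,D_kv\rangle+\frac\kappa{2c}\|\beta\|^2$. We also have $\|D_kv\|^2\le\kappa\langle v,D_kv\rangle$ and $L\eta\kappa\le1/8$. Hence
$$\mathbb E_kf(x_{k+1})\le f(x_k)-\frac{3\eta}8c\|v\|^2+\frac{\eta\kappa}{2c}\|\beta\|^2+\frac{\eta\varepsilon^2}{32}.$$

Suppose that $\|v\|\le\tau/2$. Then $c=1$ and
$$\|\beta\|\le\mathbb E_k(\|\bar g_k\|-\tau)_+\le\sigma^p(\tau/2)^{1-p}=\varepsilon/(4\sqrt\kappa).$$
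So $\kappa\|\beta\|^2/(2c)\le\varepsilon^2/32$.

Suppose that $\|v\|>\tau/2$. Since $\varepsilon\le\sigma$, we have $\tau/2\ge4\Gamma\sigma\ge4\sqrt\kappa\,\sigma$. Write $\hat g=c'\bar g_k$ with $c'=\tau/\max\{\tau,\|\bar g_k\|\}$. Then $|c'-c|\,\|\bar g_k\|\le c\|\bar g_k-v\|$, so $\|\hat g-cv\|\le2c\|\bar g_k-v\|$. Thus $\|\beta\|\le2c\sigma$ and $\kappa\|\beta\|^2/(2c)\le c\|v\|^2/8$.

In both cases,
$$\mathbb E_kf(x_{k+1})\le f(x_k)-\frac\eta4c\|v\|^2+\frac{\eta\varepsilon^2}{16}.$$
Finally, $c\|v\|^2=\min\{\|v\|^2,\tau\|v\|\}\ge\varepsilon\|v\|-\varepsilon^2/4$, because $\tau\ge\varepsilon$. Summing over $k$ gives
$$\frac1T\sum_{k\le T}\mathbb E\|\nabla f(x_k)\|\le\frac{4\Delta}{\eta T\varepsilon}+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### B.2. Proof of Theorem 5.2

The first lemma is a subspace version of the cone description of Knyazev & Lashuk (2007).

**Lemma B.1.** Let $S$ be a subspace, and let $v\ne0$ satisfy $\operatorname{dist}(v,S)\ge2\|v\|/\sqrt\kappa$. Then there is a symmetric $D$ with $I\preceq D\preceq\kappa I$ such that $\langle v,Du\rangle=0$ for all $u\in S$.

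*Proof.* If $v\perp S$, take $D=I$. Otherwise write $v=ae+a'e'$, with $a,a'>0$ and unit vectors $e\in S$ and $e'\perp S$. Let $y=e-(2a/a')e'$ and $D=I+yy^\top$. Then $\langle y,v\rangle=-a$, so $Dv=v-ay$ is a multiple of $e'$. Moreover,
$$\|D\|=2+4a^2/a'^2\le4\|v\|^2/a'^2\le\kappa.\qquad∎$$

**The instance.** Let $s=24\varepsilon/\sqrt\kappa\le\varepsilon/2$ and $\rho=n/(6w)$. Fix a vector $b$ with $\|b\|=3\varepsilon$. Draw $h\sim\mathcal N(0,s^2I/d)$ and put $v=b+h$. Define
$$f(x)=\frac{\|v\|^2}L\sin\frac{L\langle v,x\rangle}{\|v\|^2},\qquad g(x,\zeta)=\nabla f(x)+\Big(\frac\xi\rho-1\Big)h+\frac\xi\rho Z.$$
Here $\zeta=(\xi,Z)$, with independent $\xi\sim\mathrm{Bernoulli}(\rho)$ and $Z\sim\mathcal N(0,ns^2I/d)$. The preconditioner $D_k$ is the matrix of Lemma B.1 for $v$ and $S_k$ when that lemma applies, and $I$ otherwise.

Suppose that $\|h\|\le2s$. Then $2\varepsilon\le\|v\|\le4\varepsilon$, and Assumption 4.1 holds. The noise is centered. By (6) and $q\ge2$, its $L^p$ norm is at most
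$$(4s+s\sqrt n)\,\rho^{-1/q}\le120\sqrt6\,\frac{\varepsilon}{\sqrt\kappa}\,\big(wn^{q/2-1}\big)^{1/q}\le\sigma.$$
So Assumption 4.2 holds.

**A short window cannot locate the gradient.** On the hyperplane $\langle v,x\rangle=0$, the gradient equals $v$ and the oracle returns
$$\tilde g_k=b+\frac{\xi_k}\rho(h+Z_k).$$
Let $\tilde S_k$ be the span of the directions that the method computes from this stream.

Condition on $\omega$, on all $\xi_t$, and on the $\tilde g_t$ in the $k$-th window. This determines $\tilde S_k$. Suppose that the window contains $n'\le n$ indices with $\xi_t=1$. Then $h$ is conditionally Gaussian with covariance
$$\frac{n}{n+n'}\cdot\frac{s^2}d\,I\ \succeq\ \frac{s^2}{2d}\,I.$$
A noncentral chi-square variable stochastically dominates the central one. Hence $\operatorname{dist}(v,\tilde S_k)^2$ dominates $\frac{s^2}{2d}\chi^2_{d-B}$. For $d\ge2B$, it follows that $\operatorname{dist}(v,\tilde S_k)<s/3$ has conditional probability at most $e^{-c_0d}$, for an absolute constant $c_0>0$. Likewise, $\mathbb P(\|h\|>2s)\le e^{-c_0d}$.

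If $n=w$, no window contains more than $n$ indices with $\xi_t=1$. Otherwise, a given window does so with probability at most
$$\binom wn\rho^n\le(e/6)^n\le\frac1{16T}.$$
For $C$ large enough, a union bound shows that with probability at least $3/4$,
$$\|h\|\le2s\qquad\text{and}\qquad\operatorname{dist}(v,\tilde S_k)\ge\frac s3\ge\frac{2\|v\|}{\sqrt\kappa}\quad\text{for all }k\le T.\tag{16}$$
Fix a value of $h$ for which (16) has conditional probability at least $3/4$. Necessarily $\|h\|\le2s$, so the instance is admissible.

**The method stalls.** Suppose that (16) holds and that $x_1,\dots,x_k$ lie on the hyperplane. Then $S_k=\tilde S_k$, and Lemma B.1 gives $\langle v,D_ku_k\rangle=0$ for every choice of coefficients. So $x_{k+1}$ also lies on the hyperplane. Since $x_1=0$, induction gives $f(x_k)=f(x_1)$ and $\|\nabla f(x_k)\|=\|v\|\ge2\varepsilon$ for all $k\le T$. ∎
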